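# Sparsest Feedback Selection for Numerically Specified Systems: Polynomial Inapproximability and a Cube-Root Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing the fewest feedback links that leave a linear time-invariant system without fixed modes, when the system is given by rational matrices and not only by its zero pattern. For systems with $n$ states, we prove that the problem is NP-hard to approximate within a factor $n^{1/27}$. This holds for structurally cyclic systems with distinct eigenvalues, dedicated actuators and sensors on a subset of the states, and no forbidden links. The reduction starts from Subset Sum and does not use the PCP theorem. We also give a randomized polynomial time algorithm. Up to logarithms, its approximation factor is $n^{1/3}$ for every controllable and observable system, and $n^{1/4}$ when every state has its own actuator and sensor.

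**Index Terms:** Fixed modes, Arbitrary pole placement, Sparsest feedback selection, Hardness of approximation, Approximation algorithms.

## I. Introduction

A controller for a large system can use only some of the possible connections from sensors to actuators. An eigenvalue that no gain on the chosen connections can move is called a *fixed mode* [1]. Time-invariant dynamic controllers on those connections can relocate all the poles precisely when there is no fixed mode [1], [2]. It is therefore natural to ask how few connections remove all fixed modes, and whether such a set can be found efficiently.

The complexity of this question has been studied mainly for *structured* systems, in which only the zero pattern is retained [3]–[5]. Moothedath, Chaporkar and Belur [6] solved it in linear time for structurally cyclic systems with an actuator and a sensor at every state. They reduced it to strong connectivity augmentation [7], so the optimum there is the larger of the numbers of actuators and sensors needed. With link costs the structured problem contains set cover, which gives logarithmic inapproximability [8], [9].

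The structured answer is correct for generic parameters, but it ignores algebraic relations among the entries of a given plant. For numerically specified systems, Olshevsky [10] showed that actuator selection can be approximated within $O(\log n)$ and that this order is optimal. The strongest lower bounds that we know for removing fixed modes are also logarithmic. One might thus expect feedback selection to be about as tractable as actuator and sensor selection. We show that, unless P = NP, it is much harder.

- For numerically specified systems, sparsest feedback selection is NP-hard to approximate within $n^{1/27}$. This holds for structurally cyclic systems with dedicated inputs and outputs on a subset of the states (Theorem 1).
- For controllable and observable systems with $m$ inputs and $p$ outputs, a randomized algorithm achieves the factor $O(n^{1/3}\log^2(2nmp))$. The exponent improves to $1/4$ if the transfer matrix has normal rank at least $\sqrt n$ (Theorem 2).

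The hardness differs from that of static output feedback stabilization [11], where feasibility is already hard to decide. Here a feasible pattern is easy to find and to test.

Related covering problems have subpolynomial inapproximability bounds derived from the PCP theorem [12], [13]. Umans [14] obtained polynomial gaps without it for problems specified by general circuits. Our reduction is also direct. It represents integers by their residues modulo many primes, as in Chinese remainder codes [15]. Its analysis extends and prunes a short list of candidates, in the manner of [16]. The key point is that when two independent primes are tested, the total loss from pruning stays small.

Section II formulates the problem. Section III shows how to encode many graph conditions in a single plant, and gives an example in which the count of [6] fails. Section IV proves the lower bound, Section V presents the algorithm, and Section VI concludes.

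## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider $\dot x=Ax+Bu$, $y=Cx$, with $A\in\mathbb Q^{n\times n}$, $B\in\mathbb Q^{n\times m}$ and $C\in\mathbb Q^{p\times n}$. A *link* $(j,i)$ feeds output $j$ to input $i$. A *pattern* $\bar K$ is a set of links, and $\|\bar K\|_0$ is its size. We write $[\bar K]$ for the set of real $m\times p$ matrices $K$ with $K_{ij}=0$ whenever $(j,i)\notin\bar K$.

**Definition 1.** A number $\lambda\in\mathbb C$ is a *fixed mode* of $\bar K$ if $\det(\lambda\mathbb I_n-A-BKC)=0$ for all $K\in[\bar K]$. A pattern with no fixed mode is *feasible*.

Every fixed mode is an eigenvalue of $A$, and adding links creates no new fixed mode. A feasible pattern exists exactly when the system is controllable and observable.

**Problem 1.** Given a controllable and observable system $(A,B,C)$, find a feasible pattern $\bar K$ that minimizes $\|\bar K\|_0$.

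The minimum is denoted by $\ell^\star$. An input or output is *dedicated* if its column of $B$ or row of $C$ is a standard unit vector. The system is *structurally cyclic* if the bipartite graph of the nonzero entries of $A$ has a perfect matching. This holds whenever $A$ is invertible.

### B. Preliminaries

Let $G(s)=C(s\mathbb I_n-A)^{-1}B$, and let $r$ be its *normal rank*, that is, its rank over the rational functions. For a set $I$ of inputs and a set $J$ of outputs, put
$$
S_{I,J}(s)=\begin{bmatrix}s\mathbb I_n-A&B_I\\ C_J&0\end{bmatrix}.
$$
We call $(I,J)$ a *$\lambda$-cut* if $\operatorname{rank}S_{I,J}(\lambda)<n$. A link $(j,i)$ *crosses* it if $i\notin I$ and $j\notin J$. The following is the criterion of Anderson and Clements, applied with one channel for each link. See [18] for its interpretation in terms of cuts.

**Proposition 1** ([17]). The number $\lambda$ is a fixed mode of $\bar K$ if and only if some $\lambda$-cut is crossed by no link of $\bar K$.

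Enlarging an uncrossed cut leaves it uncrossed. It therefore suffices to consider $\lambda$-cuts that are maximal under inclusion.

A pair $(U,Y)$ of input and output sets is *sufficient* if $(A,B_U)$ is controllable and $(C_Y,A)$ is observable. Let $\mu^\star$ be the minimum of $\max\{|U|,|Y|\}$ over sufficient pairs.

**Proposition 2** ([10], [19]). Greedily increasing the dimension of the controllable subspace, and doing the same for the dual system, yields in polynomial time a sufficient pair with $|U|,|Y|\le(1+\ln n)\mu^\star$.

We use two standard computational facts. First, a pattern is feasible exactly when the resultant of the characteristic polynomials of $A$ and $A+BKC$ is a nonzero polynomial in the free entries of $K$. Random substitution tests this in polynomial time with exponentially small error, and never accepts an infeasible pattern. Second, after factoring the characteristic polynomial [20], one can do linear algebra over $\mathbb Q(\lambda)$ in polynomial time for each eigenvalue $\lambda$.

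Let $d_\lambda$ denote the geometric multiplicity of $\lambda$.

**Lemma 1.** Let $(U,Y)$ be sufficient and let $\lambda$ be an eigenvalue of $A$. Then $\operatorname{rank}S_{U,Y}(\lambda)\ge n+d_\lambda$. Moreover, one can find in polynomial time $d_\lambda$ links in $Y\times U$ for which $\lambda$ is not fixed.

*Proof.* Write $d=d_\lambda$. Choose invertible $T_1,T_2$ with $T_1(\lambda\mathbb I_n-A)T_2=\operatorname{diag}(\mathbb I_{n-d},0)$. Let $B'$ consist of the last $d$ rows of $T_1B_U$, and $C'$ of the last $d$ columns of $C_YT_2$. Both have rank $d$, by sufficiency. Eliminating the identity block from the transformed $S_{U,Y}(\lambda)$ leaves
$$\begin{bmatrix}0&B'\\ C'&*\end{bmatrix},$$
which has rank at least $2d$. This proves the first claim.

Choose $d$ independent columns of $B'$ and $d$ independent rows of $C'$. Join the corresponding outputs and inputs by a perfect matching, and let $K$ be its zero-one matrix. Then $B'KC'$ is nonsingular. The coefficient of $\varepsilon^d$ in $\det(\lambda\mathbb I_n-A-\varepsilon B_UKC_Y)$ is a nonzero multiple of $\det(B'KC')$, so $\lambda$ is not fixed. ∎

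In particular, $Y\times U$ is feasible. Conversely, the inputs and outputs used by a feasible pattern form a sufficient pair. Since $\sum_\lambda d_\lambda\le n$, we obtain
$$
\mu^\star\le\ell^\star\le\min\{n,(\mu^\star)^2\}.\tag{1}
$$

## III. Simultaneous Cycle Problem and the Sparsest Feedback Selection Problem

In a structured system, one digraph governs all the modes. In a numerical system, the same links can form a different digraph at each eigenvalue. The next problem expresses this freedom.

**Problem 2** (Simultaneous cycle problem). We are given a set $E$ of labels, a vertex set $V$ with a root $o$, and a set $\Omega$ of *scenarios*. Each $\omega\in\Omega$ has two partial maps $\mathrm{tl}_\omega,\mathrm{hd}_\omega:E\to V$. A link $(j,i)\in E\times E$ is *active* in $\omega$ if $\mathrm{tl}_\omega(j)$ and $\mathrm{hd}_\omega(i)$ are both defined. It then gives the arc $\mathrm{tl}_\omega(j)\to\mathrm{hd}_\omega(i)$.

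A set $F$ of links is a *solution* if, in every scenario, its active links contain a directed cycle through $o$. A loop counts as a cycle. Find a smallest solution.

**Lemma 2.** Consider an instance of Problem 2 that has a solution and satisfies $|E|\le M:=|\Omega|$. One can construct in polynomial time a controllable and observable rational system with $n=|V|(4M+2)$ states and the following properties.

a) Its inputs and outputs are dedicated and are indexed by $E\cup\{0\}$. The eigenvalues of $A$ are $1,\dots,n$.

b) If $\bar K$ is feasible, then $\bar K\cap(E\times E)$ is a solution.

c) If $F$ is a solution, then $F\cup\{(0,0)\}$ is feasible.

*Proof.* Identify $E$ with $\{1,\dots,|E|\}$ and $\Omega$ with $\{1,\dots,M\}$. Leave all the partial maps undefined at $0$. Partition $\{1,\dots,n\}$ into sets $\Theta_z$, $z\in V$, each of size $4M+2$, with $\Omega\subset\Theta_o$. Put
$$
\delta_z(s)=\prod_{\theta\in\Theta_z}(s-\theta),\qquad \psi(s)=\prod_{\omega\in\Omega}(s-\omega).
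$$
For $i,j\in E\cup\{0\}$ and $z\in V$, define
$$
b_{zi}(s)=s^i\psi(s)+\tilde b_{zi}(s),\qquad c_{jz}(s)=s^j\psi(s)+\tilde c_{jz}(s).
$$
Here $\tilde b_{zi}$ is the polynomial of degree less than $M$ whose value at $\omega\in\Omega$ is $1$ if $\mathrm{hd}_\omega(i)=z$, and $0$ otherwise. The polynomial $\tilde c_{jz}$ is defined in the same way from $\mathrm{tl}_\omega(j)$. All the $b_{zi}$ and $c_{jz}$ have degree at most $2M$.

Let $A=\operatorname{diag}(1,\dots,n)$ and, for $\theta\in\Theta_z$, let
$$
B_{\theta i}=b_{zi}(\theta),\qquad C_{j\theta}=c_{jz}(\theta)/\delta_z'(\theta).
$$
These numbers have polynomial bit length. With $D(s)=\operatorname{diag}(\delta_z(s))_{z\in V}$, partial fractions give $G(s)=c(s)D(s)^{-1}b(s)$. Since $\det D(s)=\det(s\mathbb I_n-A)$,
$$
\det(s\mathbb I_n-A-BKC)=\det D(s)\,\det(\mathbb I-KG(s))=\det\big(D(s)-b(s)Kc(s)\big).\tag{2}
$$

Evaluate (2) at $s=\omega\in\Omega$. The only zero on the diagonal of $D(\omega)$ is at $o$. The $(z',z)$ entry of $b(\omega)Kc(\omega)$ is the sum of the gains of the active links from $z$ to $z'$. Thus the nonzero terms of the determinant correspond to families of vertex-disjoint cycles of active links that cover $o$. Distinct families give distinct monomials in the gains, so the terms do not cancel. Hence $\omega$ is not fixed exactly when the active links contain a cycle through $o$. Links involving the index $0$ are never active, and b) follows.

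Now let $\theta\notin\Omega$ be an eigenvalue. If $K_{00}=1$ and all other gains vanish, then
$$
\det(\theta\mathbb I_n-A-BKC)=-B_{\theta0}C_{0\theta}\prod_{\theta'\ne\theta}(\theta-\theta').
$$
This is nonzero because $b_{z0}=c_{0z}=\psi$. This proves c). As a feasible pattern exists, the system is controllable and observable.

It remains to make the inputs and outputs dedicated. The polynomials $b_{oi}$ have distinct degrees, all less than $|\Theta_o|$, so $B$ has full column rank. Likewise $C$ has full row rank. Also $G(s)=O(s^{-2})$ at infinity, so $CB=0$. Extend the columns of $B$ to a rational basis of $\ker C$, and append the columns of a rational right inverse of $C$. In this basis every input and output is dedicated. A change of basis preserves eigenvalues and fixed modes. ∎

These systems have invertible $A$, so they are structurally cyclic. A first consequence is that the equality $\ell^\star=\mu^\star$, which holds in the structured setting of [6], can fail by a polynomial factor.

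**Corollary 1.** For every $k\ge1$, there is a structurally cyclic system with $4k^2+2$ states, $k+1$ dedicated inputs and $k+1$ dedicated outputs, for which $\ell^\star\ge k^2$.

*Proof.* Take $V=\{o\}$, $|E|=k$ and $\Omega=E\times E$. In scenario $(j,i)$, define only $\mathrm{tl}(j)=\mathrm{hd}(i)=o$. The only solution is $E\times E$. Apply Lemma 2. ∎

By (1), $\ell^\star\le\mu^\star\sqrt n$ for every system. The worst-case ratio $\ell^\star/\mu^\star$ therefore has order $\sqrt n$.

## IV. Polynomial Inapproximability of Problem 1

### A. The Reduction

An instance of Subset Sum consists of positive integers $a_1,\dots,a_v$ and $\tau$. Deciding whether some subset of the $a_k$ sums to $\tau$ is NP-complete [21]. Choose an integer $h\ge v$, linear in the input length, with $\tau+\sum_k a_k<2^h$. We will use the following fact.

**(F)** A nonzero integer of absolute value less than $2^h$ has at most $h$ prime divisors.

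Set
$$
W=h^{45},\qquad L=48W^2,\qquad N=2h^2L^2/W=4608\,h^2W^3 .
$$
Let $\mathcal P$ be the set of the first $N$ primes, and let $\bar q$ be the largest. Choose a prime $Q$ with
$$72W\bar q^{\,2}<Q\le144W\bar q^{\,2}.$$

*A coloured digraph for each pair of primes.* Fix $(q_1,q_2)\in\mathcal P^2$, allowing $q_1=q_2$. For an integer $\sigma$, write $[\sigma]=(\sigma\bmod q_1,\ \sigma\bmod q_2)$. The acyclic digraph $\Gamma(q_1,q_2)$ has vertices $(k,\rho)$ for $0\le k\le v$ and $(k,\rho)'$ for $1\le k\le v$, where $\rho=(\rho_1,\rho_2)\in\mathbb Z_{q_1}\times\mathbb Z_{q_2}$. For each $k\ge1$ and each $\rho$ it has three arcs:

- $(k-1,\rho)\to(k,\rho)'$, of colour $(k,q_1,\rho_1)$;
- $(k-1,\rho-[a_k])\to(k,\rho)'$, of colour $(k,q_1,\rho_1)$;
- $(k,\rho)'\to(k,\rho)$, of colour $(k,q_2,\rho_2)$.

The first arc skips $a_k$ and the second takes it. They are kept distinct even when they are parallel. The source is $(0,[0])$ and the sink is $(v,[\tau])$.

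A source-sink path specifies a subset with partial sums $\sigma_0=0,\sigma_1,\dots,\sigma_v$. It visits the vertices $(k,[\sigma_k])'$, and it satisfies $[\sigma_v]=[\tau]$.

Each colour occurs on at most $3\bar q$ arcs. There are at most $3v\bar q^{\,2}<Q$ arcs in all, and we number them by distinct elements of $\mathbb Z_Q$.

*The instance of Problem 2.* A label is a pair $(\kappa,\xi)$, where $\xi\in\mathbb Z_Q$ and $\kappa=(k,q,a)$ is a colour, with $1\le k\le v$, $q\in\mathcal P$ and $a\in\mathbb Z_q$. A scenario is a tuple
$$
\omega=(q_1,q_2,\alpha,\beta)\in\mathcal P^2\times(\mathbb Z_Q\setminus\{0\})\times\mathbb Z_Q .
$$
In this scenario, the arc of $\Gamma(q_1,q_2)$ with number $g$ and colour $\kappa$ receives the label $(\kappa,\alpha g+\beta)$. Distinct arcs receive distinct labels. If label $e$ is used, then $\mathrm{tl}_\omega(e)$ and $\mathrm{hd}_\omega(e)$ are the tail and head of its arc. Otherwise both are undefined.

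Identify the source and the sink to form the root $o$. After renaming vertices and adding isolated ones, all scenarios share a vertex set of size $(2v+1)\bar q^{\,2}$.

Here $M=N^2Q(Q-1)$ and $|E|\le vN\bar qQ\le M$. The set of all links is a solution. Indeed, in each scenario the link from the label of an arc leaving the source to the label of the arc entering the sink gives a loop at $o$.

We call a link *diagonal* if it has the form $(e,e)$. When active, it gives exactly the arc labelled $e$.

**Lemma 3.** If some subset sums to $\tau$, there is a solution with $vNQ$ links.

*Proof.* Let $\sigma_1,\dots,\sigma_v$ be the partial sums of that subset. For all $k$, $q\in\mathcal P$ and $\xi\in\mathbb Z_Q$, take the diagonal link of the label $((k,q,\sigma_k\bmod q),\xi)$. In every scenario, these links give all the arcs of the path specified by the subset. ∎

### B. Soundness

The difficulty is that a solution may use a different subset in each scenario. We show that with few links, in most scenarios, all available paths follow partial sums from short lists that do not depend on the scenario.

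**Lemma 4.** If no subset sums to $\tau$, every solution has more than $WNQ$ links.

*Proof.* Let $|F|\le WNQ$, and choose a scenario uniformly at random. The primes $q_1,q_2$ are independent. Conditional on them, any two distinct arc numbers $g,g'$ satisfy
$$
\Pr[\alpha g+\beta=\xi,\ \alpha g'+\beta=\xi']\le\frac1{Q(Q-1)}\qquad\text{for all }\xi,\xi'.\tag{3}
$$
We define three events, each of probability at most $1/4$, and show that a cycle through $o$ forces one of them.

*Event 1: an off-diagonal link of $F$ is active.* Consider a link $(e,e')$ with $e\ne e'$. For it to be active, the prime in the colour of $e$ must be $q_1$ or $q_2$. This has probability at most $2/N$. Given the primes, at most $9\bar q^{\,2}$ ordered pairs of distinct arcs have the colours of $e$ and $e'$. By (3) and a union bound, Event 1 has probability at most
$$
WNQ\cdot\frac2N\cdot\frac{9\bar q^{\,2}}{Q(Q-1)}=\frac{18W\bar q^{\,2}}{Q-1}\le\frac14 .
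$$

*The lists.* For a colour $(k,q,a)$, let $w(k,q,a)\in[0,1]$ be the fraction of its $Q$ labels whose diagonal links lie in $F$. Define
$$
W_k=\frac1N\sum_{q\in\mathcal P}\sum_{a\in\mathbb Z_q}w(k,q,a),\qquad
\pi_k(\sigma)=\frac1N\sum_{q\in\mathcal P}w(k,q,\sigma\bmod q).
$$
Then $\sum_kW_k\le |F|/(NQ)\le W$.

Put $Z_0=\{0\}$. For $k=1,\dots,v$, let $T_k=Z_{k-1}\cup(Z_{k-1}+a_k)$. Let $Z_k$ consist of the $L$ elements of $T_k$ with the largest values of $\pi_k$, or of all of $T_k$ if $|T_k|\le L$. These sets depend on $F$ but not on the scenario. Their elements are subset sums, and $|T_k|\le2L$.

Fix $k$, and let $\nu(q,a)$ be the number of elements of $T_k$ congruent to $a$ modulo $q$. For every integer $\nu\ge0$ and every $w\in[0,1]$, we have $w\nu\le w+\binom\nu2$. By (F), two distinct elements of $T_k$ are congruent modulo at most $h$ primes. Therefore
$$
\Pi_k:=\sum_{\sigma\in T_k}\pi_k(\sigma)=\frac1N\sum_{q,a}w(k,q,a)\,\nu(q,a)\le W_k+\binom{2L}2\frac hN\le W_k+\frac Wh .
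$$
Since $v\le h$, it follows that $\sum_k\Pi_k\le2W$.

If $\sigma\in T_k\setminus Z_k$, then $L$ elements of $T_k$ have value at least $\pi_k(\sigma)$. Hence $\pi_k(\sigma)\le\Pi_k/L$, and
$$
\sum_{k=1}^v\ \sum_{\sigma\in T_k\setminus Z_k}\pi_k(\sigma)^2\le\frac1L\sum_{k=1}^v\Pi_k^2\le\frac{4W^2}L=\frac1{12}.\tag{4}
$$

Call an arc *selected* if the diagonal link of its label lies in $F$.

*Event 2: for some $k$ and some $\sigma\in T_k\setminus Z_k$, the vertex $(k,[\sigma])'$ has a selected incoming arc and a selected outgoing arc.* Fix $k$ and $\sigma$, and condition on the primes. The vertex has two incoming arcs and one outgoing arc. By (3), the conditional probability is at most
$$
\frac{2Q}{Q-1}\,w(k,q_1,\sigma\bmod q_1)\,w(k,q_2,\sigma\bmod q_2).
$$
The primes are independent and $Q\ge3$, so the average of this bound is at most $3\pi_k(\sigma)^2$. By (4), Event 2 has probability at most $1/4$.

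*Event 3: $q_1$ divides $\sigma-\tau$ for some $\sigma\in Z_v$.* No element of $Z_v$ equals $\tau$. By (F), the probability is at most $Lh/N=1/(96hW)<1/4$.

Consequently, some scenario avoids all three events. Suppose that $F$ gives a cycle through $o$ in this scenario. As Event 1 fails, the cycle is a source-sink path of selected arcs. Let $\sigma_0,\dots,\sigma_v$ be its partial sums.

We have $\sigma_0\in Z_0$. If $\sigma_{k-1}\in Z_{k-1}$, then $\sigma_k\in T_k$, and the failure of Event 2 gives $\sigma_k\in Z_k$. By induction, $\sigma_v\in Z_v$. But $[\sigma_v]=[\tau]$, so Event 3 occurs, a contradiction. Thus $F$ is not a solution. ∎

**Theorem 1.** It is NP-hard to approximate Problem 1 within a factor $n^{1/27}$. This holds for structurally cyclic systems with dedicated inputs and outputs on a subset of the states, in which $A$ has eigenvalues $1,\dots,n$.

*Proof.* Apply Lemma 2 to the instance above. We have $N=O(h^{137})$, $\bar q=O(N\log N)$ and $Q=O(W\bar q^{\,2})$. Hence
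$$
n=O(h\bar q^{\,2}N^2Q^2)=O(hW^2N^8\log^6N)=O(h^{1187}\log^6h),
$$
and the construction runs in deterministic polynomial time.

If a subset sums to $\tau$, Lemmas 2 and 3 give $\ell^\star\le vNQ+1\le2hNQ$. Otherwise, Lemmas 2 and 4 give $\ell^\star>WNQ$. The ratio of these bounds is $h^{44}/2$. Since $44\cdot27=1188$, this ratio exceeds $n^{1/27}$ once $h$ is larger than an absolute constant, which we may assume. An $n^{1/27}$-approximation would therefore decide Subset Sum. ∎

Two variants follow immediately.

**Corollary 2.** The same hardness holds if only fixed modes in the closed right half-plane must be removed. It also holds for structurally cyclic systems with $B=C=\mathbb I_n$, if the instance may declare some links forbidden.

*Proof.* All eigenvalues in Theorem 1 are positive. For the second claim, add the missing dedicated inputs and outputs, and forbid all links that involve them. ∎

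## V. Approximation Algorithm for Solving Problem 1

The algorithm depends on the normal rank $r$. If $r$ is small, there are few maximal cuts to cross. If $r$ is large, most eigenvalues have only cuts that many links cross, so random links suffice for them. Throughout this section, $R=2nmp$.

The first case uses the reweighting method for hitting sets of Clarkson and of Brönnimann and Goodrich; see [22].

**Lemma 5.** A randomized polynomial time algorithm finds, with probability at least $1/2$, a feasible pattern with $O(\ell^\star r\log R)$ links.

*Proof.* We first count the maximal infeasible patterns. By Proposition 1, each consists of all the links that do not cross some maximal $\lambda$-cut $(I,J)$.

Let $S(\lambda)$ be the system matrix with all inputs and outputs. Its rank is at most $n+r$, the rank of $S(s)$ over the rational functions. Its first $n$ columns are independent, by observability. By maximality, $I$ contains every input whose column is spanned by those $n$ columns and the columns of $I$. Thus $I$ is determined by at most $r$ of its elements. The same holds for $J$, by controllability. The number of maximal infeasible patterns is therefore at most
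$$
n(m+1)^r(p+1)^r\le R^{2r+1}/2.\tag{5}
$$

Fix an integer $k\ge1$ and give every link weight $1$. In each round, sample $\lceil2k(2r+1)\ln R\rceil$ links independently, with probabilities proportional to their weights. Stop if the sample is feasible. Otherwise extend it, one link at a time, to a maximal infeasible pattern, and let $X$ be the complement of that pattern. If $X$ carries at most a fraction $1/(2k)$ of the total weight, double the weights in $X$.

A fixed set with a larger fraction of the weight is missed by the sample with probability at most $R^{-(2r+1)}$. By (5), each round stops or doubles with probability at least $1/2$.

Suppose $k=\ell^\star$. An optimal pattern meets every such $X$. After $j$ doublings, one of its links has weight at least $2^{j/k}$, while the total weight is at most $mp\,e^{j/(2k)}$. Hence $j\le6k\ln R$. The expected number of rounds is thus $O(k\log R)$, and we cut the process off after four times this bound.

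Run the process for each $k=1,\dots,n$ and return the smallest feasible sample. By (1), one run has $k=\ell^\star$. By Markov's inequality it succeeds with probability at least $3/4$, less the exponentially small error of the feasibility tests. ∎

**Lemma 6.** Let $(U,Y)$ be sufficient and let $g>0$. Choose each link of $Y\times U$ independently with probability $\min\{1,12\ln R/g\}$. With probability at least $4/5$, no eigenvalue $\lambda$ with $\operatorname{rank}S_{U,Y}(\lambda)\ge n+g$ is fixed.

*Proof.* If the sampling probability is $1$, Lemma 1 applies. Otherwise, consider the system $(A,B_U,C_Y)$ and an eigenvalue $\lambda$ as in the statement. For a maximal $\lambda$-cut $(I,J)$ of this system, put $a=|U\setminus I|$ and $b=|Y\setminus J|$.

Sufficiency gives $a,b\ge1$. Deleting $a$ columns and $b$ rows lowers the rank by at most $a+b$, so $a+b>g$.

Suppose $a\le b$. The cut is crossed by $ab>ag/2$ links of $Y\times U$. The probability that none is chosen is at most $R^{-6a}$.

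We now count these cuts. The first $n$ rows of $S_{I,Y}(\lambda)$ have rank at least $n-a$, by controllability. Since $\operatorname{rank}S_{I,J}(\lambda)<n$, these rows and fewer than $a$ rows from $J$ span the row space of $S_{I,J}(\lambda)$. By maximality, $J$ consists of all outputs in $Y$ whose rows lie in that space. For given $\lambda$ and $a$, there are therefore at most $m^a(p+1)^{a-1}\le R^{2a}$ such cuts.

The case $b\le a$ is symmetric. By Proposition 1, the failure probability is at most
$$
2n\sum_{a\ge1}R^{-4a}\le\frac R{R^4-1}<\frac15 .\qquad\blacksquare
$$

**Lemma 7.** Suppose we are given a sufficient pair $(U_0,Y_0)$ with $|U_0|,|Y_0|\le\mu$, and an integer $t$ with $1\le t\le r$. A randomized polynomial time algorithm finds, with probability at least $1/2$, a feasible pattern with
$$
O\big((\mu\sqrt{n/t}+t)\log R\big)
$$
links.

*Proof.* If $\mu^2>nt$, then $n<\mu\sqrt{n/t}$ and Lemma 1 suffices. Assume $\mu^2\le nt$, so that $\mu^2/t\le\mu\sqrt{n/t}$. Put $g=\mu\sqrt{t/n}$.

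Choose sets $U_1$ of $t$ inputs and $Y_1$ of $t$ outputs whose submatrix of $G$ has a nonzero determinant. Then
$$\det S_{U_1,Y_1}(s)=\pm\det(s\mathbb I_n-A)\det G_{Y_1,U_1}(s)$$
is a nonzero polynomial of degree at most $n$. In particular, such sets, and $r$ itself, can be found by evaluating $G$ at $n+1$ integers that are not eigenvalues.

Call an eigenvalue $\lambda$ *exceptional* if $\operatorname{rank}S_{U_1,Y_1}(\lambda)<n+t/2$. If a square polynomial matrix has nullity $j$ at $\lambda$, its determinant vanishes there to order at least $j$. Hence at most $2n/t$ eigenvalues are exceptional.

Take the union of three sets of links.

1. Apply Lemma 6 to $(U_0,Y_0)$ with parameter $g$. By Lemma 1, this treats every eigenvalue with $d_\lambda\ge g$. The expected number of links is at most $12\mu^2\ln R/g=12\mu\sqrt{n/t}\,\ln R$.
2. Apply Lemma 6 to $(U_0\cup U_1,Y_0\cup Y_1)$ with parameter $t/2$. This treats every eigenvalue that is not exceptional. The expected number of links is at most $24(\mu+t)^2\ln R/t\le48(\mu\sqrt{n/t}+t)\ln R$.
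3. For each exceptional eigenvalue with $d_\lambda<g$, add the $d_\lambda$ links of Lemma 1. This uses at most $2ng/t=2\mu\sqrt{n/t}$ links.

The union is infeasible with probability at most $2/5$. Its size exceeds ten times its expectation with probability at most $1/10$. ∎

The complete algorithm is as follows.

**Step 1:** Compute $r$. Compute a sufficient pair $(U_0,Y_0)$ by Proposition 2, and let $\mu=\max\{|U_0|,|Y_0|\}$.

**Step 2:** If $r<n^{1/3}$, apply Lemma 5. If $n^{1/3}\le r<\sqrt n$, apply Lemma 7 with $t=\lceil n^{1/3}\rceil$. If $r\ge\sqrt n$, apply Lemma 7 with $t=\lceil\sqrt n\rceil$.

**Step 3:** Return the pattern from Step 2 if it passes the feasibility test and is smaller than $Y_0\times U_0$. Otherwise return $Y_0\times U_0$.

**Theorem 2.** For every controllable and observable rational system, the algorithm runs in polynomial time and returns a feasible pattern $\bar K$. With probability at least $1/3$,
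$$
\|\bar K\|_0=O\big(n^{1/3}\log^2(2nmp)\big)\,\ell^\star .
$$
If $r\ge\sqrt n$, and in particular if $B=C=\mathbb I_n$, then $n^{1/3}$ can be replaced by $n^{1/4}$.

*Proof.* Step 3 guarantees feasibility. By Proposition 2 and (1), $1\le\mu\le(1+\ln n)\ell^\star$. With probability at least $1/3$, Step 2 succeeds and its pattern passes the test. Assume that this happens.

If $r<n^{1/3}$, Lemma 5 gives $O(\ell^\star n^{1/3}\log R)$ links. If $n^{1/3}\le r<\sqrt n$, Lemma 7 gives $O(\mu n^{1/3}\log R)$ links.

Finally, let $r\ge\sqrt n$. If $\mu\le n^{1/4}$, then $|Y_0\times U_0|\le\mu n^{1/4}$. Otherwise $t\le2\sqrt n\le2\mu n^{1/4}$, and Lemma 7 gives $O(\mu n^{1/4}\log R)$ links. ∎

Repeating the algorithm and keeping the smallest pattern makes the failure probability exponentially small.

## VI. Conclusion

For numerically specified systems, choosing the feedback links is much harder than choosing the actuators and sensors. The latter admits a logarithmic approximation. The former is NP-hard to approximate within $n^{1/27}$, even for structurally cyclic systems with dedicated inputs and outputs on a subset of the states. A randomized algorithm achieves $n^{1/3}$ up to logarithmic factors for all controllable and observable systems.

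The hard instances rely on exact algebraic relations among the entries, which a structured model discards. Two questions remain open. The first is the optimal exponent between $1/27$ and $1/3$. The second concerns $B=C=\mathbb I_n$ with no forbidden links, where we obtain the exponent $1/4$ but no polynomial lower bound.

## References

[1] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[2] A. Alavian and M. Rotkowitz, "Constructive stabilization and pole placement by arbitrary decentralized architectures," arXiv:1704.01674.

[3] M. E. Sezer, "Minimal essential feedback patterns for pole assignment using dynamic compensation," *Proc. IEEE CDC*, 1983.

[4] S. Pequito, S. Kar, and A. P. Aguiar, "A framework for structural input/output and control configuration selection in large-scale systems," arXiv:1309.5868.

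[5] J. F. Carvalho, S. Pequito, A. P. Aguiar, S. Kar, and G. J. Pappas, "Static output feedback: On essential feasible information patterns," arXiv:1509.02383.

[6] S. Moothedath, P. Chaporkar, and M. N. Belur, "Sparsest feedback selection for structurally cyclic systems with dedicated actuators and sensors in linear time," arXiv:1706.07928.

[7] K. P. Eswaran and R. E. Tarjan, "Augmentation problems," *SIAM J. Comput.*, vol. 5, 1976.

[8] S. Moothedath, P. Chaporkar, and M. N. Belur, "Minimum cost feedback selection for arbitrary pole placement in structured systems," arXiv:1706.06911.

[9] A. Joshi, S. Moothedath, and P. Chaporkar, "Minimum cost feedback selection in structured systems: Hardness and approximation algorithm," arXiv:1712.08404.

[10] A. Olshevsky, "Minimal controllability problems," arXiv:1304.3071.

[11] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886.

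[12] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Inf. Process. Lett.*, vol. 89, 2004.

[13] R. Hassin, J. Monnot, and D. Segev, "Approximation algorithms and hardness results for labeled connectivity problems," *J. Comb. Optim.*, vol. 14, 2007.

[14] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," *Proc. IEEE FOCS*, 1999.

[15] O. Goldreich, D. Ron, and M. Sudan, "Chinese remaindering with errors," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[16] O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions," *Proc. ACM STOC*, 1989.

[17] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, vol. 17, 1981.

[18] S. Y. Park and A. Sahai, "Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence," arXiv:1308.5045.

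[19] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

[20] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[21] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[22] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, vol. 14, 1995.
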